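# A SHORT PROOF OF THE PROTO-DIFFERENTIABILITY OF PARTIAL SUBGRADIENT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy and Rockafellar showed that the partial subgradient mapping of a fully amenable function with compatible parameterization is proto-differentiable, and that its proto-derivatives are unions of projections of those of the complete subgradient mapping. Their argument combines a projection estimate with Poliquin's theorem on the complete mapping, which rests on second-order epi-differentiation.

This paper gives one elementary proof of both theorems. The outer derivative is bounded by using the closedness of a polyhedral cone. The bound is then shown to lie in the inner derivative by one proximal step and one monotonicity inequality. Epi-derivatives, Attouch-type theorems, duality and error bounds are not needed.

**Keywords.** Variational analysis, proto-derivatives, partial subgradients, amenable functions, monotonicity, sensitivity analysis.

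2020 *Mathematics Subject Classification.* Primary 49J53; Secondary 49J52, 90C31

## 1. Introduction

Let $f$ be an extended-real-valued function of $x=(x_1,x_2)\in\mathbb R^n=\mathbb R^{n_1}\times\mathbb R^{n_2}$, with $x_1$ a decision vector and $x_2$ a parameter. Write $\partial f(x)$ for the set of limiting proximal subgradients of $f$ at $x$, and $\partial_1f(x)$ for that of $f(\cdot,x_2)$ at $x_1$. Stationary points in the minimization of $f(x_1,x_2)-\langle v_1,x_1\rangle$ over $x_1$ are described by $v_1\in\partial_1f(x)$, so their sensitivity to $(v_1,x_2)$ is governed by the local geometry of the graph of $\partial_1f$. Proto-differentiability, due to Rockafellar [14], says that magnifications of this graph about a point converge.

The basic examples are the *fully amenable* functions. These have the local form $g\circ F$, with $F$ of class $\mathcal C^2$, $g$ convex and piecewise linear-quadratic, and a constraint qualification in force. Poliquin [9] proved that $\partial f$ is then proto-differentiable, building on Rockafellar's second-order epi-derivatives [13]. Levy and Rockafellar [5] passed from $\partial f$ to $\partial_1f$ when the constraint qualification holds in $x_1$ alone, a situation they call *compatible parameterization* (Definition 3.1 below). They take Poliquin's theorem as given. They then prove a quantitative estimate for a projection of the graph of $\partial g$, and use it to exchange one sequence of multipliers for a better one. Poliquin and Rockafellar [11] later admitted certain piecewise-$\mathcal C^2$ functions $g$.

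More recent work has revisited both parts of this argument. Mohammadi, Mordukhovich and Sarabi [7] simplified the second-order calculus, while still reaching proto-derivatives through second subderivatives. For normal cone mappings, Gfrerer and Outrata [4] and Gfrerer and Mordukhovich [3] computed graphical derivatives directly. The construction of tangents in [3, Theorem 3.3] uses conic duality, a second-order arc, an error bound and an auxiliary minimization problem. Benko [1] traced the projection step to an inner calmness property, which polyhedral mappings have. These four papers allow weaker constraint qualifications, which are not pursued here.

The purpose of this paper is to prove the following result, which is Theorem 1.1 of [5] together with Poliquin's theorem (the case $n_2=0$). The projection of $\mathbb R^n$ onto $\mathbb R^{n_1}$ is denoted by $\operatorname{proj}_1$.

**Theorem 1.1.** *Let $f$ be fully amenable in $x_1$ at $\bar x_1$ with compatible parameterization in $x_2$ at $\bar x_2$. Then $\bar x=(\bar x_1,\bar x_2)$ has a neighborhood $X$ such that, for every $x\in X$, the mapping $\partial f$ is proto-differentiable at $x$ for each $v\in\partial f(x)$, the mapping $\partial_1f$ is proto-differentiable at $x$ for each $v_1\in\partial_1f(x)$, and*

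$$\partial_1f(x)=\operatorname{proj}_1\partial f(x),\tag{1.1}$$

$$(\partial_1f)'_{x,v_1}(\xi)=\bigcup\Big\{\operatorname{proj}_1(\partial f)'_{x,v}(\xi)\ \Big|\ v\in\partial f(x),\ \operatorname{proj}_1v=v_1\Big\}\quad\text{for all }\xi\in\mathbb R^n.\tag{1.2}$$

The proof is in Section 4. Apart from textbook convex analysis, it imports only two first-order facts, both also used in [5]: the subgradient chain rule and the piecewise polyhedrality of the graph of $\partial g$.

Several ingredients come from earlier work. The multiplier formula that emerges, with its maximality condition, is of a known kind [10], [7, Section 7], [3]. Producing points of a subgradient graph by a proximal step goes back to Minty [6] and Moreau [8], and an auxiliary minimization plays that role in [3]. The closed-cone argument in Proposition 4.1 is a qualitative substitute for the polyhedral estimates in [5, Lemma 4.1] and [1, Theorem 3.4].

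The main simplification is in Proposition 4.2, by an argument I have not found elsewhere. There the monotonicity of $\partial g$ turns the maximality condition directly into the required $o(t)$ estimate, so no second-order arc has to be constructed. Section 5 records the resulting formula for moving constraint sets.

## 2. Graphical Derivatives

Consider a multifunction $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^d$ and a pair $(x,v)$ in its graph. The *outer* and *inner graphical derivatives* $\Gamma'^+_{x,v}$ and $\Gamma'^-_{x,v}$ have as their graphs the outer and inner limits of $t^{-1}[\operatorname{gph}\Gamma-(x,v)]$ as $t\searrow0$. Thus $\theta\in\Gamma'^+_{x,v}(\xi)$ when, for *some* sequence $t_k\searrow0$, there exist $\xi_k\to\xi$ and $\theta_k\to\theta$ with

$$v+t_k\theta_k\in\Gamma(x+t_k\xi_k)\quad\text{for all large }k.\tag{2.1}$$

Likewise $\theta\in\Gamma'^-_{x,v}(\xi)$ when this is so for *every* sequence $t_k\searrow0$. Clearly $\Gamma'^-_{x,v}(\xi)\subset\Gamma'^+_{x,v}(\xi)$. If equality holds for all $\xi$, then $\Gamma$ is *proto-differentiable at $x$ for $v$*, and the common mapping is written $\Gamma'_{x,v}$.

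**Proposition 2.1.** *Let $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$, and let $\Gamma_1(z)=\operatorname{proj}_1\Gamma(z)$ for all $z$ near $x$. If $v\in\Gamma(x)$ and $v_1=\operatorname{proj}_1v$, then $\operatorname{proj}_1\Gamma'^-_{x,v}(\xi)\subset(\Gamma_1)'^-_{x,v_1}(\xi)$ for all $\xi$.*

**Proof.** Apply $\operatorname{proj}_1$ to (2.1). □

It will therefore be enough to show that every element of the *outer* derivative of $\partial_1f$ is the projection of an element of an *inner* derivative of $\partial f$.

## 3. Amenability with Parameters

A proper function $g:\mathbb R^m\to(-\infty,\infty]$ is *piecewise linear-quadratic* (p.l.q.) if $\operatorname{dom}g$ is a finite union of polyhedral sets, on each of which $g$ is a polynomial of degree at most two. Polyhedral sets are understood to be convex. Such a function is lower semicontinuous (lsc). When it is convex, $\partial g$ has closed graph and is monotone:

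$$\langle y'-y,\,u'-u\rangle\ge0\quad\text{whenever }y\in\partial g(u),\ y'\in\partial g(u').$$

**Definition 3.1** [5]. *The function $f$ is fully amenable in $x_1$ at $\bar x_1$ with compatible parameterization in $x_2$ at $\bar x_2$ if $f(\bar x)$ is finite and $f=g\circ F$ on a neighborhood of $\bar x$, where $F$ is a $\mathcal C^2$ mapping into $\mathbb R^m$, $g$ is convex and p.l.q., and the condition*

$$y\in N_{\operatorname{dom}g}\big(F(x)\big),\quad\nabla_1F(x)^*y=0\quad\Longrightarrow\quad y=0\tag{3.1}$$

*holds at $x=\bar x$.*

Here $N$ denotes the normal cone, $\nabla_1F$ the Jacobian in $x_1$, and $*$ the transpose. Note that $\nabla_1F(x)^*y=\operatorname{proj}_1\nabla F(x)^*y$. Subgradient sets are empty at points outside the effective domain.

The following published facts will be used.

**(A)** *Chain rule* [15, Theorem 10.6 and Proposition 8.12]. Let $g$ be proper, lsc and convex, and let $G$ be $\mathcal C^1$ near $z$ with $G(z)\in\operatorname{dom}g$. If no nonzero $y\in N_{\operatorname{dom}g}(G(z))$ satisfies $\nabla G(z)^*y=0$, then $\partial(g\circ G)(z)=\nabla G(z)^*\partial g(G(z))$. (For lsc functions, the subgradients of [15] are the limiting proximal ones.)

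**(B)** *Sun's theorem* [16], [15, Proposition 12.30]. If $g$ is convex and p.l.q., then $\operatorname{gph}\partial g$ is a finite union of polyhedral sets.

**(C)** *Polyhedral cones* [12, Corollary 19.7.1 and Theorem 19.3]. The cone generated by a polyhedral set containing the origin is polyhedral. Its image under any linear mapping is polyhedral, hence closed.

**Lemma 3.2.** *In the setting of Definition 3.1, $\bar x$ has an open neighborhood $X$, on which $f=g\circ F$, with the following properties.*

(a) *For all $x\in X$, one has $\partial f(x)=\nabla F(x)^*\partial g(F(x))$ and $\partial_1f(x)=\nabla_1F(x)^*\partial g(F(x))$.*

(b) *If $z_k\to x\in X\cap\operatorname{dom}f$, $y_k\in\partial g(F(z_k))$, and $\{\nabla_1F(z_k)^*y_k\}$ is bounded, then $\{y_k\}$ is bounded.*

**Proof.** Suppose (3.1) were violated by unit vectors at points of $\operatorname{dom}f$ tending to $\bar x$. Since $N_{\operatorname{dom}g}$ has closed graph, a cluster point of these vectors would violate (3.1) at $\bar x$. So (3.1) holds throughout $X\cap\operatorname{dom}f$ for a small enough $X$. At such points (A) applies both to $F(\cdot,x_2)$ and to $F$. At the other points of $X$, all the sets in (a) are empty. This proves (a).

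If (b) failed, then along a subsequence $|y_k|\to\infty$ and $y_k/|y_k|\to\hat y\ne0$, with $\nabla_1F(x)^*\hat y=0$. For each $u'\in\operatorname{dom}g$,

$$\langle y_k,\,u'-F(z_k)\rangle\le g(u')-g(F(z_k)),$$

and the right side is bounded above because $g$ is lsc. Dividing by $|y_k|$ and taking limits gives $\hat y\in N_{\operatorname{dom}g}(F(x))$, contrary to (3.1). □

## 4. Outer and Inner Estimates

Throughout this section $f=g\circ F$ and $X$ are as in Lemma 3.2, and $x\in X\cap\operatorname{dom}f$ is fixed. With $F=(F_1,\dots,F_m)$, put

$$u=F(x),\qquad A=\nabla F(x),\qquad A_1=\nabla_1F(x),$$

$$H(y)=\sum_{i=1}^m y_i\nabla^2F_i(x),\qquad q(\xi)=\tfrac12\big(\langle\xi,\nabla^2F_i(x)\xi\rangle\big)_{i=1}^m .$$

As $t\searrow0$, $\xi'\to\xi$ and $y'\to y$, Taylor's formula gives

$$F(x+t\xi')=u+tA\xi'+t^2q(\xi)+o(t^2),\tag{4.1}$$

$$\nabla F(x+t\xi')^*y'=A^*y'+tH(y)\xi+o(t).\tag{4.2}$$

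The multiplier set $Y(v)=\{y\in\partial g(u)\mid A^*y=v\}$ is compact, by Lemma 3.2(b) with $z_k=x$. Call a pair $(y,\eta)\in\mathbb R^m\times\mathbb R^m$ *admissible for $\xi$* if

$$y+t\eta\in\partial g(u+tA\xi)\quad\text{for all sufficiently small }t\ge0,\tag{4.3}$$

$$\langle y'-y,\,q(\xi)\rangle\le0\quad\text{for all }y'\in Y(A^*y).\tag{4.4}$$

The first proposition extracts an admissible pair from any element of the outer derivative of $\partial_1f$.

**Proposition 4.1.** *Let $v_1\in\partial_1f(x)$ and $\theta_1\in(\partial_1f)'^+_{x,v_1}(\xi)$. Then there is a pair $(y,\eta)$, admissible for $\xi$, with*

$$v_1=A_1^*y,\qquad\theta_1=\operatorname{proj}_1\big(H(y)\xi+A^*\eta\big).\tag{4.5}$$

**Proof.** By (2.1) and Lemma 3.2(a), there are $t_k\searrow0$, $\xi_k\to\xi$ and $y_k\in\partial g(u_k)$, where $u_k=F(x+t_k\xi_k)$, such that

$$\nabla_1F(x+t_k\xi_k)^*y_k=v_1+t_k\theta_1+o(t_k).\tag{4.6}$$

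By Lemma 3.2(b) and (B), we may pass to a subsequence so that $y_k\to y$ and all the pairs $(u_k,y_k)$ lie in one polyhedral set $P\subset\operatorname{gph}\partial g$. In the limit, $(u,y)\in P$ and $A_1^*y=v_1$.

The cone $K$ generated by $P-(u,y)$ contains the vectors $t_k^{-1}(u_k-u,\,y_k-y)$. By (4.1), (4.2) and (4.6), their images under the linear mapping $(\omega,\eta)\mapsto(\omega,A_1^*\eta)$ converge to $\big(A\xi,\ \theta_1-\operatorname{proj}_1H(y)\xi\big)$. The image of $K$ is closed by (C), so there is an $\eta$ with

$$(A\xi,\eta)\in K,\qquad A_1^*\eta=\theta_1-\operatorname{proj}_1H(y)\xi .$$

This gives (4.5). It also gives (4.3), because the convex set $P$ contains $(u,y)+t(A\xi,\eta)$ for all small $t\ge0$.

To verify (4.4), take $y'\in Y(A^*y)$. For $0<s\le1$, the point $(u,y)+s(u_k-u,\,y_k-y)$ lies in $P$. Monotonicity, applied to this point and $(u,y')$, yields

$$\langle y-y'+s(y_k-y),\ u_k-u\rangle\ge0.$$

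Letting $s\searrow0$ with $k$ fixed, we get $\langle y-y',u_k-u\rangle\ge0$. Since $A^*(y-y')=0$, this reads $t_k^2\langle y-y',q(\xi)\rangle+o(t_k^2)\ge0$ by (4.1), and (4.4) follows. □

The second proposition turns an admissible pair into an element of an inner derivative of $\partial f$.

**Proposition 4.2.** *If $(y,\eta)$ is admissible for $\xi$ and $v=A^*y$, then $H(y)\xi+A^*\eta\in(\partial f)'^-_{x,v}(\xi)$.*

**Proof.** For small $t>0$ set

$$z_t=x+t\xi,\qquad y_t=y+t\eta,\qquad w_t=\nabla F(z_t)^*y_t .$$

By (4.2), $w_t=v+t\big(H(y)\xi+A^*\eta\big)+o(t)$. So it suffices to find points $(\tilde z_t,\tilde w_t)\in\operatorname{gph}\partial f$ at distance $o(t)$ from $(z_t,w_t)$.

Take a closed ball $U\subset X$ centered at $x$, and $L>0$ such that

$$|F(z')-F(z)-\nabla F(z)(z'-z)|\le\tfrac L2|z'-z|^2\quad\text{for all }z,z'\in U.\tag{4.7}$$

Fix $r$ with $r>L|y'|$ for all $y'$ in the compact set $Y(v)$, which contains $y$. Since $f$ is lsc on $U$ and finite at $x$, we can choose

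$$\tilde z_t\in\operatorname*{argmin}_{z\in U}\big\{f(z)-\langle w_t,z\rangle+r|z-z_t|^2\big\}.$$

The subgradient inequality for $g$ and (4.7) give

$$f(z)\ge f(x)+\langle y,F(z)-u\rangle\ge f(x)+\langle v,z-x\rangle-\tfrac r2|z-x|^2\quad\text{for }z\in U.$$

Comparing the objective values at $\tilde z_t$ and $x$, we therefore obtain

$$\tfrac r2|\tilde z_t-x|^2\le\langle w_t-v+2rt\xi,\ \tilde z_t-x\rangle,$$

so $\tilde z_t\to x$. For small $t$ the minimizer is thus interior to $U$, and

$$\tilde w_t:=w_t-2r(\tilde z_t-z_t)\tag{4.8}$$

is a proximal subgradient of $f$ at $\tilde z_t$. It remains to show that $\tilde z_t-z_t=o(t)$.

By Lemma 3.2(a), $\tilde w_t=\nabla F(\tilde z_t)^*\tilde y_t$ for some $\tilde y_t\in\partial g(F(\tilde z_t))$. Because $\tilde w_t\to v$, Lemma 3.2(b) shows that $\tilde y_t$ stays bounded as $t\searrow0$. Its cluster points lie in $Y(v)$, since $\operatorname{gph}\partial g$ is closed. In particular, $L|\tilde y_t|\le r$ and $L|y_t|\le r$ for small $t$.

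Let $e_t=F(z_t)-u-tA\xi$. Condition (4.3) says that $y_t\in\partial g(F(z_t)-e_t)$, so monotonicity gives

$$0\le\big\langle\tilde y_t-y_t,\ F(\tilde z_t)-F(z_t)\big\rangle+\langle\tilde y_t-y_t,\ e_t\rangle.\tag{4.9}$$

Linearizing $F$ by (4.7), first at $\tilde z_t$ and then at $z_t$, we have

$$\begin{aligned}
\langle\tilde y_t,\ F(\tilde z_t)-F(z_t)\rangle&\le\langle\tilde w_t,\ \tilde z_t-z_t\rangle+\tfrac r2|\tilde z_t-z_t|^2,\\
-\langle y_t,\ F(\tilde z_t)-F(z_t)\rangle&\le-\langle w_t,\ \tilde z_t-z_t\rangle+\tfrac r2|\tilde z_t-z_t|^2.
\end{aligned}$$

By (4.8), the right sides add up to $-r|\tilde z_t-z_t|^2$. Hence (4.9) yields $r|\tilde z_t-z_t|^2\le\langle\tilde y_t-y_t,e_t\rangle$. Now $e_t/t^2\to q(\xi)$ by (4.1), so

$$\limsup_{t\searrow0}\ r\,\frac{|\tilde z_t-z_t|^2}{t^2}\ \le\ \max_{y'\in Y(v)}\langle y'-y,\,q(\xi)\rangle\ \le\ 0,$$

where the last inequality is (4.4). Thus $\tilde z_t-z_t=o(t)$, and then $\tilde w_t-w_t=o(t)$ by (4.8). □

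**Proof of Theorem 1.1.** Take $X$ from Lemma 3.2. Part (a) of that lemma gives (1.1). Let $x\in X$ and $v_1\in\partial_1f(x)$, so that $x\in\operatorname{dom}f$. For any $\xi$, Propositions 4.1, 4.2 and 2.1 give, in this order,

$$\begin{aligned}
(\partial_1f)'^+_{x,v_1}(\xi)
&\subset\big\{\operatorname{proj}_1(H(y)\xi+A^*\eta)\ \big|\ (y,\eta)\text{ admissible for }\xi,\ A_1^*y=v_1\big\}\\
&\subset\bigcup\big\{\operatorname{proj}_1(\partial f)'^-_{x,v}(\xi)\ \big|\ v\in\partial f(x),\ \operatorname{proj}_1v=v_1\big\}\\
&\subset(\partial_1f)'^-_{x,v_1}(\xi).
\end{aligned}\tag{4.10}$$

The last set is contained in the first, so all four are equal. Hence $\partial_1f$ is proto-differentiable at $x$ for $v_1$.

The conclusions of Lemma 3.2 remain true, on the same $X$, when $\nabla_1F$ and $\partial_1f$ are replaced by $\nabla F$ and $\partial f$. The argument therefore also applies to the trivial splitting $n_1=n$, $n_2=0$. It shows that $\partial f$ is proto-differentiable at $x$ for every $v\in\partial f(x)$. We may thus write $(\partial f)'_{x,v}$ for $(\partial f)'^-_{x,v}$ in (4.10), which gives (1.2). □

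## 5. Application to Moving Constraint Sets

The first line of (4.10), now known to be an equality, expresses the proto-derivative in terms of the data. Consider the case treated in [5, Section 5], namely

$$C(p)=\{x\mid G(x,p)\in D\},\qquad M(x,p)=N_{C(p)}(x),$$

with $G$ of class $\mathcal C^2$ and $D$ polyhedral. Formulas of the following kind are studied under other qualification conditions in [3] and [1].

**Corollary 5.1.** *Let $u=G(x,p)\in D$, and suppose that no nonzero $y\in N_D(u)$ satisfies $\nabla_xG(x,p)^*y=0$. Then $M$ is proto-differentiable at $(x,p)$ for every $v\in M(x,p)$. For $\xi=(x',p')$, the set $M'_{(x,p),v}(\xi)$ consists of the vectors*

$$\nabla^2_{xx}\langle y,G\rangle\,x'+\nabla^2_{xp}\langle y,G\rangle\,p'+\nabla_xG^*\eta,$$

*with all derivatives taken at $(x,p)$, where*

(a) *$y\in N_D(u)$ and $\nabla_xG^*y=v$;*

(b) *$y$ maximizes $\langle\xi,\nabla^2\langle y',G\rangle\xi\rangle$ over all $y'\in N_D(u)$ with $\nabla G^*y'=\nabla G^*y$;*

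(c) *$\nabla G\,\xi\in K$ and $\eta\in N_K(\nabla G\,\xi)$, where $K=T_D(u)\cap y^\perp$ and $T_D(u)$ is the tangent cone to $D$ at $u$.*

**Proof.** Apply Theorem 1.1 and (4.10) to $f=\delta_D\circ G$, where $\delta_D$ is the indicator of $D$. Then $\partial_1f=M$, and (b) is (4.4). By the reduction lemma [2, Lemma 2E.4], for $y\in N_D(u)$ the set $\operatorname{gph}N_D-(u,y)$ coincides near the origin with the cone $\operatorname{gph}N_K$. Hence (4.3) amounts to $y\in N_D(u)$ together with (c). □
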